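# Two Frequencies Make Integrated Periodic Timetabling and Vehicle Circulation Scheduling Hard to Approximate within a Linear Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

The fleet needed for a periodic line plan depends on the chosen timetable. We study the problem of minimizing this fleet when the departures of each line are evenly spaced, circulations may contain any number of lines and deadheading is not allowed. Van Lieshout showed that deciding whether one vehicle suffices is NP-hard, using a frequency that grows with the instance. We prove that for any two fixed distinct frequencies there is a δ > 0 such that it is NP-hard to distinguish line plans 𝓛 that need one vehicle from those that need at least δ|𝓛| vehicles. This holds with unit trip times and a period linear in |𝓛|. An elementary algorithm is optimal for a single frequency and always within a factor |𝓛|. Hence, unless P = NP, the best polynomial-time approximation ratio is Θ(|𝓛|) for every fixed set of at least two frequencies. For a fixed large period T and integer trip times, it is Θ(T).

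## 1 Introduction

Vehicles are a major expense for a public transport operator, and their number is largely settled once the timetable is fixed. A vehicle that reaches its terminal just after a departure has to wait, and enough waiting adds up to an extra vehicle. It is therefore natural to choose the timetable and the vehicle circulations together.

For a given timetable, the minimum fleet is well understood. Gertsbach and Gurevich (1977) express it through deficit functions, and Orlin (1982) computes it by network flows. Borndörfer, Karbstein, Liebchen, and Lindner (2018) show that a matching problem on a single period suffices.

Less is known when the timetable is part of the decision. The integrated problem contains the Periodic Event Scheduling Problem (PESP), which is NP-complete (Serafini & Ukovich, 1989). To isolate the difficulty caused by the vehicles, Van Lieshout (2019) introduces the SIMPLE-VC-PESP, in which the only timetabling requirement is that each line runs at regular intervals. Theorem 7 of that paper shows that this problem is NP-complete. The reduction encodes 3-PARTITION in the trip times and uses a line whose frequency grows with the instance. It separates one vehicle from two, and so excludes approximation ratios below 2. To our knowledge, no stronger bound is known for this problem.

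Related results concern different models. Van Lieshout and Bouman (2018) limit the number of lines in a circulation, and obtain hardness results as well as a 16/15-approximation when the limit is two. Hardness within a factor $n^{1-\varepsilon}$ is known for assigning $n$ periodic tasks with arbitrary periods to machines (Eisenbrand et al., 2010), and for line planning on $n$ stations (Heinrich, Schiewe, & Seebach, 2022).

In this paper, we determine the approximability of the SIMPLE-VC-PESP up to a constant factor, for every fixed set of frequencies. Our contributions are the following.

1. For any two fixed distinct frequencies, for example 1 and 2, it is NP-hard to distinguish one vehicle from a number of vehicles proportional to the number of lines. All trip times equal 1, and the period is linear in the number of lines.
2. For such frequencies and any fixed large period $T$, approximation within a factor of order $T$ is NP-hard. With integer trip times, a standard Euler tour algorithm matches both lower bounds up to constant factors.
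3. As a smaller result, we sharpen the min-mean bound on the turnaround time at a station (Van Lieshout, 2019, Theorem 6) to an identity.

The only nontrivial result we import is the gap theorem for 3SAT with bounded occurrences (Feige, 1998).

Section 2 defines the problem and gives its basic properties. Section 3 relates line plans with two frequencies to a routing problem for tokens. Section 4 proves the main theorem, and Section 5 concludes.

## 2 Timetabling and Vehicle Circulation Scheduling

We use the model of Van Lieshout (2019). An instance consists of a period $T$ and a line plan $\mathcal L$. Each line $l$ joins two distinct stations and has a frequency $f_l$ and a trip time $t_l$. All these numbers are positive integers. A *timetable* specifies a real number $\pi_l^s$ for each line $l$ and each of its terminals $s$. Trips of $l$ then leave $s$ at the times $\pi_l^s+iT/f_l$, $i\in\mathbb Z$.

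A *circulation schedule* matches, at every station, the trip ends of one period to the trip starts of one period. For events $e$ and $g$ with times $\pi_e$ and $\pi_g$, write
$$x_{e,g}=(\pi_g-\pi_e)\bmod T\in[0,T).$$
Matching the end $e$ to the start $g$ causes a turnaround time $x_{e,g}$. The matchings divide the trips into cycles, called *circulations*. The duration of a circulation is $kT$ for some integer $k$, and it requires $k$ vehicles.

**Definition 1 (SIMPLE-VC-PESP, optimization version).** Given $\mathcal L$ and $T$, find a timetable and a circulation schedule requiring as few vehicles as possible. The minimum is denoted by $\nu^*(\mathcal L,T)$, or simply $\nu^*$.

We often view a solution on the whole time axis. If $k$ vehicles follow a circulation of duration $kT$ at intervals of $T$, each of its trips is performed by exactly one vehicle. Conversely, suppose that $\nu$ vehicles perform all trips, and that the successor relation between trips is invariant under a shift by $T$. This relation defines a circulation schedule whose total duration is at most $\nu T$, so $\nu^*\le\nu$.

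### 2.1 Properties

We first consider a fixed timetable. The next result carries the deficit function argument of Gertsbach and Gurevich (1977) over to periodic tensions. It is not needed in the later sections.

**Theorem 1.** *Consider a station with $k\geq 1$ end events $E_{\rm end}$ and $k$ start events $E_{\rm start}$. The minimum total turnaround time equals*
$$\max_{h\in E_{\rm start}}\Big(\sum_{e\in E_{\rm end}}x_{e,h}-\sum_{g\in E_{\rm start}}x_{g,h}\Big).\tag{1}$$

*Proof.* Any three events satisfy $x_{e,g}\ge x_{e,h}-x_{g,h}$. Summing over the pairs $(e,g)$ of a perfect matching shows that (1) is a lower bound.

For $t\in[0,T)$, let $B(t)$ be the number of ends minus the number of starts in $[0,t]$, and extend $B$ periodically. As $B$ decreases only at start events, it attains its minimum at $\pi_h$ for some start event $h$. Represent all event times in $(\pi_h,\pi_h+T]$. Every interval $(\pi_h,t]$ contains at least as many ends as starts, so the $i$-th end is no later than the $i$-th start. Match these two events for every $i$. Each pair then satisfies $x_{e,g}=x_{e,h}-x_{g,h}$, so the bound is attained. □

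Since $x_{g,h}+x_{h,g}\le T$, the average of the $k$ expressions in (1) is at least $\frac1k\sum_{e,h}x_{e,h}-T\frac{k-1}{2}$. This is the min-mean bound. The difference can be large: with all ends at $0$ and all starts at $T/2$, that bound is $T/2$, whereas (1) equals $kT/2$.

We now let the timetable vary. The following Euler tour argument is standard, and we include it to show that our lower bounds are tight.

**Lemma 2.** *There is a polynomial-time algorithm whose solution uses at most*
$$\min\big\{\nu^*+|\mathcal L|-1,\ \max\{2,T/2\}\,\nu^*\big\}$$
*vehicles. If all lines have the same frequency, the solution is optimal.*

*Proof.* A *class* is a connected component of the multigraph formed by the lines of one frequency. For a class $Q$ of frequency $f$, put $\rho_Q=\frac{2f}{T}\sum_{l\in Q}t_l$. There is a closed walk that uses every line of $Q$ once in each direction, and it takes $\rho_QT/f$ time units. Add waiting time to make its duration $\lceil\rho_Q\rceil T/f$, and let $\lceil\rho_Q\rceil$ vehicles follow it at intervals of $T/f$. This operates all lines with $\sum_Q\lceil\rho_Q\rceil$ vehicles.

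The total trip time gives $\nu^*\ge\sum_Q\rho_Q$. The first bound follows from $\lceil\rho_Q\rceil<\rho_Q+1$. The second follows from $\lceil\rho_Q\rceil\le\max\{2,T/2\}\rho_Q$, which holds because $\rho_Q\ge 2/T$. With a single frequency, no circulation leaves its class, so every class $Q$ needs $\lceil\rho_Q\rceil$ vehicles of its own. □

## 3 Line Plans with Two Frequencies

From here on, fix integers $1\le a<b$ and put
$$\lambda=\operatorname{lcm}(a,b),\qquad q=\lambda/a,\qquad p=\lambda/b,\qquad \tau=T/\lambda .$$
The integers $p$ and $q$ are coprime, and $q\ge2$. Lines of frequency $a$ run every $q\tau$ time units, and lines of frequency $b$ every $p\tau$ time units.

Let $\Gamma$ be a loopless undirected multigraph with a *root* $r$ and a set $Z$ of other nodes, called *meeting nodes*. Every edge gives rise to two opposite *arcs*. We define a line plan $\mathcal L(\Gamma)$ with unit trip times as follows.

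- Every node of $\Gamma$ is a station.
- For every edge $uv$, a new midpoint station is joined to $u$ and to $v$ by lines of frequency $a$.
- For every $z\in Z$, a new station $z'$ is joined to $z$ by a line of frequency $b$.

No two of these lines have the same pair of terminals. To bound the number of vehicles from below, we use the following relaxation.

**Definition 2 (Token schedule).** In a token schedule, each token is at a node of $\Gamma$ at every time in $[0,\tau)$. The starting nodes are arbitrary. A token moves instantaneously along arcs, at distinct times in $(0,\tau)$, and is at the head of the arc at the time of the move. We require that

(a) every arc is used at most once by all tokens together, and

(b) for every $z\in Z$ there is a time $\varphi(z)$ at which at least $q$ tokens are at $z$.

**Lemma 3.** *If $\mathcal L(\Gamma)$ can be operated by $\nu$ vehicles, then there is a token schedule with $q\nu$ tokens.*

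*Proof.* Identify each station $z'$ with $z$, and each midpoint with one of the two ends of its edge. Every edge of $\Gamma$ now corresponds to exactly one line of frequency $a$, and all other lines lie within a node. Define the location of a vehicle at time $t$ as the destination node of the last trip it started at or before $t$.

In any half-open time interval of length $q\tau$, every arc is used exactly once. The number $N_v(t)$ of vehicles located at a node $v$ therefore has period $q\tau$.

Let $t_z$ be a departure time of the line $(z,z')$. Then $N_z(t_z+ip\tau)\ge1$ for all integers $i$. Since $N_z$ has period $q\tau$ and $\gcd(p,q)=1$, we get $N_z(t_z+j\tau)\ge1$ for all integers $j$.

For each vehicle and each $j\in\{0,\dots,q-1\}$, create a token whose location at time $t$ is that of the vehicle at time $j\tau+t$. Condition (a) holds because all moves come from $[0,q\tau)$. Condition (b) holds with $\varphi(z)=t_z\bmod\tau$, because every $j$ contributes a token at $z$. □

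For the upper bound, define a *job of size $K$* as a list of $q$ closed walks from $r$ that all pass through the same sequence of $K$ distinct meeting nodes, and through no other meeting nodes. We require each walk to have at most 8 arcs before the first meeting node, between consecutive meeting nodes, and after the last one.

**Lemma 4.** *Suppose that $R$ jobs of size $K$ together use every arc exactly once, and that every meeting node belongs to exactly one of them. Let $c=18(K+1)$. If $\tau\ge c$, then $\nu^*(\mathcal L(\Gamma),T)\le\lceil 2cR/\tau\rceil$.*

*Proof.* Traversing an arc takes two time units. Each walk can therefore be performed within $[0,c]$ such that the vehicle pauses at the $i$-th meeting node during $[18i,18i+2]$.

Distribute the jobs over the vehicles, at most $\lfloor\tau/c\rfloor$ per vehicle. As $\lfloor\tau/c\rfloor\ge\tau/(2c)$, this takes at most $\lceil2cR/\tau\rceil$ vehicles. Give the jobs of a vehicle consecutive slots of length $c$ in $[0,\tau]$, and number the walks of each job $0,\dots,q-1$. For every integer $j$, the vehicle performs walk $j\bmod q$ of each of its jobs, in the slot of that job shifted by $j\tau$. Every line of frequency $a$ is then operated exactly every $q\tau$ time units in each direction.

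At each meeting node $z$, a vehicle pauses for two time units every $\tau$ time units. Whenever $p$ divides $j$, let it use this pause for a round trip to $z'$. This operates the lines of frequency $b$. All movements repeat after $T=\lambda\tau$ time units, since $p$ and $q$ divide $\lambda$. □

## 4 Complexity

We can now state the main result.

**Theorem 5.** *Fix integers $1\le a<b$. There are a constant $\delta>0$, a positive integer $\gamma$ and a polynomial-time algorithm with the following property. The algorithm maps every 3SAT formula $\Phi$ to a line plan $\mathcal L$ with frequencies in $\{a,b\}$ and unit trip times, such that*

*(i) if $\Phi$ is satisfiable, then $\nu^*(\mathcal L,T)\le\lceil\gamma|\mathcal L|/T\rceil$ for every $T\ge\gamma$;*

*(ii) if $\Phi$ is unsatisfiable, then $\nu^*(\mathcal L,T)\ge\delta|\mathcal L|$ for every $T$.*

In the proof, a truth value is the order in which two meeting nodes are served. Small subgraphs, called cores, test these values through the limited supply of arcs in each direction. They are instances of arc-disjoint routing in symmetric digraphs (see e.g. Jarry & Pérennes, 2009). The difficulty is that a token may pass through a core once and do several tasks at the same time, which defeats the test. We prevent this by taking a constant number of copies of each core, arranged such that different tasks meet the copies in incompatible orders.

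### 4.1 The Reduction

Feige (1998, Proposition 2.1.2) proves the following. Consider CNF formulas in which every clause has three literals on distinct variables and every variable occurs in exactly five clauses. For some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least a fraction $\varepsilon_0$ of the clauses.

We need a routine variant of this result. A *constraint* consists of six literals on distinct variables, and is satisfied if they do not all have the same value.

**Lemma 6.** *For some $\varepsilon>0$, every 3SAT formula $\Phi$ can be transformed in polynomial time into a system of $M$ constraints, in which each variable occurs in exactly 20 constraints, with the following property. If $\Phi$ is satisfiable, so is the system. Otherwise, every assignment violates at least $\varepsilon M$ constraints.*

*Proof.* Apply Feige's reduction, and write each variable as the sum modulo 2 of two new variables. A clause is falsified by exactly eight assignments to its six new variables, and these form four complementary pairs. For each pair, take the constraint whose literals are all true under one member of the pair. This constraint is violated by precisely that pair. The claim follows with $\varepsilon=\varepsilon_0/4$. □

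We call the variables and the constraints *items*. An *occurrence* is a pair $\sigma=(y,C)$ in which the variable $y$ appears in the constraint $C$, and we then call $y$ and $C$ *neighbors*. An item $G$ has $d(G)$ neighbors, where $d(G)=20$ for a variable and $d(G)=6$ for a constraint.

A variable shares a neighbor with at most 100 other variables, and a constraint with at most 114 other constraints. We can therefore greedily find a coloring $\chi$ in which items with a common neighbor have different colors, using colors $1,\dots,101$ for variables and $102,\dots,216$ for constraints. Define
$$S(C)=\{\chi(C)\},\qquad S(y)=\{\chi(y)\}\cup\{\chi(C): C\text{ is a neighbor of }y\}.$$
These sets have two properties.

(P1) For every occurrence $(y,C)$, we have $S(C)\subset S(y)$.

(P2) If $H$ and $H'$ are distinct neighbors of an item, then neither of $S(H)$ and $S(H')$ contains the other. Indeed, $\chi(H)\notin S(H')$ and $\chi(H')\notin S(H)$.

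Put $D=216$, $m=\lceil 28\cdot20^6/\varepsilon\rceil$ and $\Omega=\{1,\dots,m\}^D$. The multigraph $\Gamma$ consists of the root $r$, a gadget for every item, and the meeting nodes.

*Gadgets.* The gadget of an item $G$ contains

- a *hub*, joined to $r$ by $d(G)$ parallel edges;
- a *group node* for every element of $\{1,\dots,m\}^{S(G)}$, each joined to the hub by $d(G)$ parallel edges;
- a *core* $(G,\omega)$ for every $\omega\in\Omega$, attached to the group node given by the restriction of $\omega$ to $S(G)$.

*Cores.* A variable core has nodes $w,u_1,\dots,u_{20}$, with indices taken modulo 20. Each $u_i$ has one edge to $w$ and one edge to the group node. A constraint core has two nodes $u$ and $v$, joined by five parallel edges. Node $u$ has five edges to the group node, and $v$ has one. In both cases, exactly $d(G)$ edges join the core to its group node.

*Meeting nodes.* Number the occurrences of each variable $1,\dots,20$. For every occurrence $\sigma=(y,C)$ and every $\omega\in\Omega$, there are two meeting nodes $z^0_{\sigma,\omega}$ and $z^1_{\sigma,\omega}$, with the following edges.

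- If $\sigma$ is the $i$-th occurrence of $y$, then $z^0_{\sigma,\omega}$ is joined to $u_i$ and $z^1_{\sigma,\omega}$ to $u_{i+1}$ in the core $(y,\omega)$.
- If $y$ appears positively in $C$, then $z^0_{\sigma,\omega}$ is joined to $u$ and $z^1_{\sigma,\omega}$ to $v$ in the core $(C,\omega)$. If $y$ appears negatively, the roles of $u$ and $v$ are exchanged.
- Each of the two nodes is joined to $r$ by $q-2$ parallel edges.

Every meeting node thus has degree exactly $q$.

Let $\mathcal L=\mathcal L(\Gamma)$. Since $|\Omega|$ and $q$ are constants, the construction takes polynomial time, and
$$6M\le|\mathcal L|\le\kappa M\tag{2}$$
for a constant $\kappa$.

### 4.2 Satisfiable Formulas

*Proof of Theorem 5(i).* Fix an assignment that satisfies all constraints. We construct a job of size $K=2m^D$ for each occurrence $\sigma=(y,C)$.

Order $\Omega$ lexicographically, with coordinate $\chi(C)$ most significant and the other coordinates of $S(y)$ next. By (P1), the cores attached to any one group node are consecutive in this order, both in the gadget of $y$ and in that of $C$. The job treats the elements $\omega$ in this order. It passes $z^0_{\sigma,\omega}$ before $z^1_{\sigma,\omega}$ if $y$ is true, and after it if $y$ is false. A walk *calls at* a meeting node by moving to it and returning directly along the same edge.

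Of the $q$ walks, $q-2$ call at these meeting nodes from $r$, each along its own edges. The other two run through the gadgets of $y$ and $C$. In each of these gadgets, reserve for $\sigma$ one of the edges between $r$ and the hub, and one of the edges between the hub and each group node. The walk goes to the hub and takes the group nodes in turn. At each group node it makes one passage through every attached core and returns to the hub. At the end it returns to $r$. It remains to describe the passages.

In a variable core, the $i$-th occurrence goes from the group node through $u_i,w,u_{i+1}$ and back to the group node if $y$ is true. It takes the reverse route if $y$ is false. It calls at its two meeting nodes on the way, which gives the required order. The 20 passages use every arc of the core, and every arc between the core and its group node, exactly once.

In a constraint core, an occurrence must call first at the meeting node joined to $u$ exactly if its literal is true. Choose one true and one false literal. The true one goes from the group node through $u$ and $v$, and then directly back to the group node. The false one uses the same three edges in reverse. Each of the other four occurrences receives its own edge between the group node and $u$, and its own edge between $u$ and $v$. It goes through $u,v,u$ and back to the group node. As it is at $u$ twice, it can call at its meeting nodes in either order. Again, every arc is used exactly once.

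Between meeting nodes of different cores, a walk uses at most three arcs to reach a group node, two to change group node, and three to reach the next meeting node. All other segments have at most five arcs. Hence we have $R=6M\le|\mathcal L|$ jobs that satisfy the conditions of Lemma 4. The claim follows with $\gamma=2c\lambda$, where $c=18(K+1)$. □

### 4.3 Unsatisfiable Formulas

Suppose that $\nu$ vehicles operate $\mathcal L$ for some period $T$. By Lemma 3 there is a token schedule with $q\nu$ tokens. We fix this schedule and the times $\varphi(z)$.

An item is *clean* if no token starts in its gadget or at a meeting node adjacent to its gadget. Each meeting node is adjacent to two gadgets, so at most $2q\nu$ items are not clean.

**Lemma 7.** *We may assume that the following holds at every meeting node $z$ where no token starts. Exactly one token arrives along each edge at $z$. This token is at $z$ at time $\varphi(z)$, and if it leaves, it does so along the same edge.*

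*Proof.* Only $q$ arcs enter $z$, and at least $q$ tokens are at $z$ at time $\varphi(z)$. Their arrivals therefore account for all arrivals at $z$, and no token has left by time $\varphi(z)$. Later departures use distinct edges. Exchange the continuations of these $q$ tokens after time $\varphi(z)$ such that every departure is made by the token that arrived along the same edge.

This changes neither the moves that are made nor the number of tokens at any node at any time. It also leaves every stay at another node intact, including the arcs that begin and end it. We can thus treat the meeting nodes one by one. □

Let $G$ be clean. By Lemma 7, a token that enters its gadget from a meeting node is merely returning, and a token that leaves for a meeting node can only come back or stay there. This justifies the following terms.

A *tour* of $G$ is the movement of a token from the moment it goes from $r$ to the hub until it returns to $r$, or until the schedule ends. Every token in the gadget is on a tour, and there are at most $d(G)$ tours.

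A *visit* to a core is the part of a tour from the moment it enters the core from the group node until it returns to the group node, or until the schedule ends. Each core receives at most $d(G)$ visits.

For every meeting node $z$ adjacent to a core of $G$, exactly one visit to this core is at $z$ at time $\varphi(z)$. We say that this visit, and its tour, *serve* $z$. A core is *shared* if one of its visits serves meeting nodes of two different occurrences.

The next lemma is the central step of the proof.

**Lemma 8.** *If $G$ and all its neighbors are clean, then at most $\frac{\varepsilon}{14}|\Omega|$ cores of $G$ are shared.*

*Proof.* For every shared core $(G,\omega)$, choose a visit that serves meeting nodes $z$ and $\tilde z$ of different occurrences. These nodes are also adjacent to cores $(H,\omega)$ and $(H',\omega)$, respectively, where $H$ and $H'$ are distinct neighbors of $G$. The *type* of $\omega$ consists of

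- the items $H$ and $H'$;
- the tour of $G$ that contains the chosen visit;
- the tour of $H$ that serves $z$, and the tour of $H'$ that serves $\tilde z$.

There are at most $20^5$ types.

Fix a type. Its chosen visits belong to a single tour of $G$, so they are disjoint in time. List the elements of this type as $\omega_1,\dots,\omega_n$ in the order of these visits, and let $z_i$ and $\tilde z_i$ be the chosen meeting nodes. Both $\varphi(z_i)$ and $\varphi(\tilde z_i)$ fall within the $i$-th visit, so
$$\varphi(z_1)<\dots<\varphi(z_n)\qquad\text{and}\qquad\varphi(\tilde z_1)<\dots<\varphi(\tilde z_n).$$

A single tour of $H$ therefore serves $z_1,\dots,z_n$ in this order. It moves from the hub to a group node before serving $z_1$. It does so again between $z_i$ and $z_{i+1}$ whenever $\omega_i$ and $\omega_{i+1}$ differ on $S(H)$. There are at most $20m^{|S(H)|}$ arcs from the hub to the group nodes. Hence the list splits into at most $20m^{|S(H)|}$ intervals on which the coordinates in $S(H)$ are constant. The same holds for $H'$.

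Combining both splittings gives at most $20\big(m^{|S(H)|}+m^{|S(H')|}\big)$ intervals on which all coordinates in $U=S(H)\cup S(H')$ are constant. As the $\omega_i$ are distinct, each such interval has at most $m^{D-|U|}$ elements. By (P2), $|U|$ exceeds both $|S(H)|$ and $|S(H')|$. It follows that
$$n\le20\big(m^{|S(H)|}+m^{|S(H')|}\big)m^{D-|U|}\le40\,m^{D-1}.$$
Summing over the types gives at most $2\cdot20^6m^{D-1}\le\frac{\varepsilon}{14}m^D$ shared cores. □

Define the truth value $\beta(\sigma,\omega)$ to be true if $\varphi(z^0_{\sigma,\omega})<\varphi(z^1_{\sigma,\omega})$, and false otherwise.

**Lemma 9.** *Let $G$ be clean, and suppose that the core $(G,\omega)$ is not shared.*

*(i) If $G$ is a variable, then $\beta(\sigma,\omega)$ is the same for all its occurrences $\sigma$.*

*(ii) If $G$ is a constraint, then it is satisfied when each of its variables $y$ takes the value $\beta((y,G),\omega)$.*

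*Proof.* Each of the $d(G)$ occurrences is served by at least one visit, no visit serves two occurrences, and there are at most $d(G)$ visits. So every occurrence has exactly one visit, which serves both of its meeting nodes. It serves them at different times, in the order given by $\beta$, and travels between them inside the core.

(i) If the values are not all equal, then for some $i$ modulo 20, occurrence $i$ is true and occurrence $i+1$ is false. The visit of the former travels from $u_i$ to $u_{i+1}$, and that of the latter from $u_{i+2}$ to $u_{i+1}$. Both use the single arc from $w$ to $u_{i+1}$, which contradicts Definition 2(a).

(ii) The visit of a true literal uses an arc from $u$ to $v$, and that of a false literal uses an arc from $v$ to $u$. There are six visits and only five arcs in each direction. Hence the literals do not all have the same value. □

*Proof of Theorem 5(ii).* Call a constraint *safe* if all its variables, and all constraints that contain one of these variables, are clean. A variable that is not clean makes at most 20 constraints unsafe. A constraint that is not clean makes at most 115 constraints unsafe, itself included. So at most $230q\nu$ constraints are unsafe.

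For every $\omega\in\Omega$, define an assignment $\alpha_\omega$. If $y$ is clean and $(y,\omega)$ is not shared, give $y$ the common value from Lemma 9(i). Otherwise, set $y$ to false.

Let $C$ be safe. Lemma 8 applies to $C$ and to each of its six variables. Hence, for all but a fraction $\varepsilon/2$ of the elements $\omega$, none of the seven corresponding cores is shared. For these $\omega$, Lemma 9 shows that $\alpha_\omega$ satisfies $C$.

On average over $\omega$, the assignment $\alpha_\omega$ thus violates at most $230q\nu+\varepsilon M/2$ constraints. As $\Phi$ is unsatisfiable, every assignment violates at least $\varepsilon M$ constraints. With (2), we conclude that
$$\nu\ge\frac{\varepsilon M}{460q}\ge\delta|\mathcal L|,\qquad\text{where }\delta=\frac{\varepsilon}{460q\kappa}.\qquad\square$$

### 4.4 Approximability

Together with Lemma 2, Theorem 5 classifies all fixed sets of frequencies.

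**Corollary 10.** *Restrict the SIMPLE-VC-PESP to frequencies in a fixed set $F$. If $|F|=1$, the problem is solvable in polynomial time. If $|F|\ge2$, there are positive constants $\delta$ and $\gamma$ for which the following holds.*

*(i) It is NP-hard to distinguish $\nu^*=1$ from $\nu^*\ge\delta|\mathcal L|$, even with unit trip times and $T=\gamma|\mathcal L|$.*

*(ii) Ratio $|\mathcal L|$ and additive error $|\mathcal L|-1$ are achievable in polynomial time. Unless P = NP, neither can be improved to $o(|\mathcal L|)$.*

*(iii) For every fixed period $T\ge\gamma$ and integer trip times, ratio $T/2$ is achievable in polynomial time. Unless P = NP, no ratio below $\delta T/(2\gamma)$ is.*

*Proof.* The algorithmic claims follow from Lemma 2, using $\nu^*\geq1$ and $\gamma\ge4$. For the others, apply Theorem 5 to two elements of $F$. By taking disjoint copies of the system in Lemma 6, we may assume that $|\mathcal L|$ exceeds any given constant.

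Choosing $T=\gamma|\mathcal L|$ gives (i), which implies the lower bounds in (ii). For fixed $T$ and $|\mathcal L|\ge T$, satisfiable formulas give $\nu^*\le2\gamma|\mathcal L|/T$ and unsatisfiable formulas give $\nu^*\ge\delta|\mathcal L|$. This proves (iii). □

Part (i) also limits lower bounds. Unless P = NP, no lower bound that is computable in polynomial time is always within a factor $o(|\mathcal L|)$ of $\nu^*$. This applies in particular to the linear relaxation of any formulation that can be constructed in polynomial time.

## 5 Conclusion and Future Research

We determined, up to constant factors, how well the SIMPLE-VC-PESP can be approximated for every fixed set of frequencies. With one frequency, an Euler tour is optimal. With two or more, no polynomial-time algorithm improves on the worst-case guarantee of the Euler tour algorithm by more than a constant factor, unless P = NP. The hardness needs neither large frequencies nor unequal trip times.

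These are worst-case results. The constant $\delta$ in our proof is extremely small and $\gamma$ is extremely large, so the best ratio for a period such as $T=60$ remains open. It would also be interesting to know whether planar line plans admit better guarantees. Finally, the expressions in Theorem 1 are linear in the tensions, and their value as inequalities in a mixed-integer formulation remains to be tested.
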